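\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{tikz}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{corollary*}{Corollary}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cneg}{c_{\mathrm{neg}}}
\DeclareMathOperator{\slack}{slack}
\DeclareMathOperator{\cost}{cost}

\title{Not Even Close\\
\large How Far $N$ Persistence Diagrams Can Be From Negative Type}
\author{Claude}
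\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Turner and Spreemann showed that the space of persistence diagrams is not of negative type under any Wasserstein metric. We ask by what factor the distances within a sample of $N$ diagrams must be changed to obtain a metric of negative type. For the $1$-Wasserstein metric we construct samples for which this factor is at least $\frac1{40}(\log_2N)^{1/3}$. The best lower bound available from earlier work is of order $\log\log N$, even if the new metric is required to embed in $L^1$. The same exponential improvement holds for $N$-element subsets of the planar earthmover space. The construction is explicit and the proof is elementary.
\end{abstract}

\section{Introduction}

Distance correlation can be computed for data in any metric space, but its guarantees depend on the geometry of that space. Lyons~\cite{Lyons} showed that distance covariance is non-negative in spaces of negative type, and that it characterises independence in separable spaces of strong negative type. This led Turner and Spreemann~\cite{TS} to examine the metrics used in topological data analysis. Their main theorem says that persistence diagrams are not of negative type under the bottleneck metric or any $p$-Wasserstein metric.

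Such a failure might be mild. A statistician holds only $N$ diagrams, and could try to replace their distances by a nearby metric of negative type, chosen after seeing the data. By Bourgain's embedding theorem~\cite{Bourgain}, this can always be done with distortion $O(\log N)$. The counterexamples in~\cite{TS} show that distortion $1$ is not always possible. We study how the necessary distortion grows with $N$.

For large $p$, lower bounds can be imported from other spaces. Every finite metric space occurs isometrically among diagrams with the bottleneck metric~\cite{BW}, so expander graphs~\cite{LLR} show that the order $\log N$ is correct there. For $2<p<\infty$, Wagner~\cite{Wagner} ruled out coarse embeddings into Hilbert space by using finite subsets of $\ell^p$. This approach gives nothing for $p=1$, because $\ell^1$ is of negative type. Further results on Hilbert space embeddings of diagrams can be found in~\cite{CB,MV}.

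For $p=1$, the strongest results come from the closely related earthmover distance between measures in the plane (see~\cite{PW} for the relation). Naor and Schechtman~\cite[Theorem~1.3]{NS} proved that this distance is not bi-Lipschitz equivalent to a metric of negative type. They also found $N$ planar measures which need distortion $\Omega(\sqrt{\log\log\log N})$ to embed in $L^1$~\cite[Theorem~1.2]{NS}. Related lower bounds for sketching are given in~\cite{AKR}. Recently Gartland and Ostrovskii~\cite{GO} showed that the space of all probability measures on a $W\times W$ grid has $L^1$ distortion $\Theta(\log W)$. The discretisation theorem of Giladi, Naor and Schechtman~\cite{GNS} transfers this bound to a net of $N=\exp(W^{O(1)})$ measures. The outcome is a lower bound of order $\log\log N$, which is the best in terms of $N$ that we can extract from the literature.

We raise this to $(\log N)^{1/3}$, and we do so for every target of negative type, of which $L^1$ is one example. Distortion $D$ is thus forced by $\exp(O(D^3))$ diagrams, where the earlier argument needs doubly exponentially many. The result concerns $p=1$ only, and we do not determine the optimal power of $\log N$.

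The architecture of our example is due to Lee and Moharrami~\cite{LM}. They used recursively nested strings of cubes, and a Poincar\'e inequality which improves along nearly geodesic paths, to construct abstract metric spaces that are polylogarithmically far from negative type. Tracking the stretch of an edge through such a recursion is a standard method; see~\cite{NR,LR}. Playing transport cost against cancellation between random signs is in the spirit of~\cite{NS,GO}. Our contribution is to realise the recursion by transport in the plane, with almost no loss of length from one level to the next. We also give a short proof of the form of the inequality that this requires.

\section{Background theory}

We collect the definitions and the few standard facts that we need.

\subsection{Persistence diagrams}

Let $\Delta$ be the diagonal in $\R^2$. A \emph{persistence diagram} will be a finite multiset of points above $\Delta$, together with infinitely many copies of $\Delta$. We write $\D$ for the set of diagrams. As in~\cite{TS}, the $1$-Wasserstein metric is
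\begin{equation*}
 d_1(X,Y)=\inf_{\substack{\phi:X\to Y\\ \text{bijection}}}\ \sum_{v\in X}\|v-\phi(v)\|_1 ,
\end{equation*}
where matching a point to $\Delta$ costs its distance to $\Delta$.

We identify a diagram with the sum of the Dirac masses $\delta_v$ at its off-diagonal points, so that $Y-X$ is an integer-valued signed measure. The following two estimates depend on this difference only.

\begin{lemma}\label{lem:transport}
Let $X,Y\in\D$ and $w=Y-X$.
\begin{enumerate}
\item[(a)] If $w=\sum_r(\delta_{v_r}-\delta_{u_r})$, then $d_1(X,Y)\le\sum_r\|u_r-v_r\|_1$.
\item[(b)] If the points in the support of $w$ are at distance at least $\ell$ from each other and from $\Delta$, then $d_1(X,Y)\ge\frac{\ell}{2}\sum_u|w(u)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $v_r=u_{r'}$. If $r=r'$ we delete this term, and otherwise we replace the two terms by $\delta_{v_{r'}}-\delta_{u_r}$. This preserves $w$ and does not increase the total length. When no such coincidence remains, $\sum_r\delta_{u_r}$ is the negative part of $w$, and so it is at most $X$. We can then move each $u_r$ to $v_r$ and leave the rest of $X$ in place.

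(b) The function
\begin{equation*}
 f(v)=\sum_u\operatorname{sign}(w(u))\max\{0,\ \ell/2-\|v-u\|_1\}
\end{equation*}
is $1$-Lipschitz, because the open balls involved are disjoint, and it vanishes on $\Delta$. Every bijection therefore costs at least $\int f\,dw=\frac\ell2\sum_u|w(u)|$.
\end{proof}

\subsection{Metric spaces of negative type}

\begin{definition}
A metric or pseudometric $\rho$ has \emph{negative type} if $\sum_{i,j}\alpha_i\alpha_j\rho(u_i,u_j)\le0$ for all finite families of points $u_i$ and real weights $\alpha_i$ with sum zero. For a finite metric space $(\X,d)$, let $\cneg(\X,d)$ be the infimum of those $D\ge1$ for which there is a metric $\rho$ of negative type on $\X$ with
\begin{equation*}
 d\le\rho\le D\,d .
\end{equation*}
\end{definition}

Every injective map from $\X$ to a metric space of negative type has bi-Lipschitz distortion at least $\cneg(\X,d)$. This covers all summaries with values in a Hilbert space or in $L^q$ for $1\le q\le2$, whether they are fixed in advance or fitted to $\X$.

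By Schoenberg's theorem~\cite{Schoenberg}, a finite pseudometric $\rho$ has negative type if and only if $\rho(u,v)=\|F(u)-F(v)\|^2$ for some map $F$ into a Hilbert space. We use two facts about Hilbert spaces. First, let $U,U',V,V'$ be independent random vectors taking finitely many values, with $U'$ distributed as $U$ and $V'$ as $V$. Expanding the squares gives
\begin{equation}\label{eq:energy}
 \|\E U-\E V\|^2=\E\|U-V\|^2-\tfrac12\E\|U-U'\|^2-\tfrac12\E\|V-V'\|^2 .
\end{equation}

The second fact is Enflo's inequality~\cite{Enflo}. For $x\in\{0,1\}^m$, let $x^i$ be obtained by changing the $i$th coordinate and $\bar x$ by changing all coordinates. If $g$ maps the cube to a Hilbert space and $x$ is uniformly distributed, then
\begin{equation}\label{eq:enflo}
 \E\|g(x)-g(\bar x)\|^2\le\sum_{i=1}^m\E\|g(x)-g(x^i)\|^2 .
\end{equation}
Indeed, in terms of Walsh coefficients the left side is $4\sum_{|J|\text{ odd}}\|\hat g(J)\|^2$ and the right side is $4\sum_J|J|\,\|\hat g(J)\|^2$.

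\section{A family of diagrams which is far from negative type}

Our results are the following.

\begin{theorem*}[see Theorem~\ref{thm:main}]
For every $N\ge2$ there is a set $\X$ of $N$ persistence diagrams with
\begin{equation*}
 \cneg(\X,d_1)\ge\tfrac1{40}(\log_2N)^{1/3}.
\end{equation*}
\end{theorem*}

\begin{corollary*}[see Corollary~\ref{cor:main}]
Up to the value of the constant, such sets exist in every non-empty open subset of $(\D,d_1)$. They also exist among planar point sets of equal size with the earthmover distance.
\end{corollary*}

We first prove an inequality for metrics of negative type on a string of cubes. We then build such a string between any two diagrams which differ by horizontal moves of a certain kind. The steps of the string are, up to a small error, moves of the same kind, so the construction can be repeated. Unless the distortion is already large, each repetition forces some move to be stretched by a fixed additional amount.

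Throughout, $T\ge2$ is an integer and
\begin{equation*}
 m=T^2,\qquad L=3T^2,\qquad M=2T^3 .
\end{equation*}

\subsection{An inequality for strings of cubes}

\begin{definition}
The \emph{string of cubes} is the set $G=\{0,1\}^m\times\{0,1,\dots,L\}$. A \emph{step} is a pair $((x,t),(y,t+1))$ of elements of $G$ with $|x-y|\le1$, where $|x-y|$ is the Hamming distance.
\end{definition}

\begin{proposition}\label{prop:string}
Let $\rho$ be a pseudometric of negative type on $G$, and suppose that $\rho(u,v)\le E$ for every step $(u,v)$. Then
\begin{equation}\label{eq:string}
 \rho\big((0,0),(0,L)\big)+\min_{(x,t)\in G}\rho\big((x,t),(\bar x,t)\big)\le(L+4T)E .
\end{equation}
\end{proposition}

For comparison, the metric $\max\{|x-y|,|s-t|\}$ has $E=1$ and makes the left side equal to $L+T^2$.

\begin{proof}
For $u=(x,s)$ and $v=(y,t)$ with $s\le t$, put
\begin{equation*}
 \slack(u,v)=(t-s)E-\rho(u,v).
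\end{equation*}
If $|x-y|\le t-s$, then $u$ and $v$ are joined by $t-s$ steps, so $\slack(u,v)\ge0$. For three points in time order, the triangle inequality gives
\begin{equation}\label{eq:super}
 \slack(u,v)+\slack(v,w)\le\slack(u,w).
\end{equation}
Let $\eta=\slack((0,0),(0,L))$. We must show that the minimum in~\eqref{eq:string} is at most $\eta+4TE$.

\emph{Choosing a time interval.} Divide $\{m,\dots,2m-1\}$ into $T$ consecutive intervals of $T$ integers each. For any $x$, consider the chain which starts at $(0,0)$, visits $(x,t)$ at the first and last time $t$ of each interval in turn, and ends at $(0,L)$. Every link of this chain has non-negative slack. By~\eqref{eq:super}, the slacks across the $T$ intervals add up to at most $\eta$. Averaging over $x$, we find an interval $I=\{a,\dots,b\}$ for which
\begin{equation}\label{eq:window}
 \E\,\eta_x\le\eta/T,\qquad\text{where }\eta_x=\slack\big((x,a),(x,b)\big).
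\end{equation}

Write $\rho(u,v)=\|F(u)-F(v)\|^2$ and define
\begin{equation*}
 g(x)=\frac1T\sum_{s\in I}F(x,s),\qquad
 A(x,y)=\frac1{T^2}\sum_{s,t\in I}\rho\big((x,s),(y,t)\big).
\end{equation*}
The function $A$ is symmetric, and~\eqref{eq:energy} says that
\begin{equation}\label{eq:gA}
 \|g(x)-g(y)\|^2=A(x,y)-\tfrac12A(x,x)-\tfrac12A(y,y).
\end{equation}

\emph{Neighbouring vertices.} Suppose $|x-y|=1$. Fix $s\in I$, and for $t\in I$ put
\begin{equation*}
 h(t)=\rho\big((x,s),(x,t)\big),\qquad h'(t)=\rho\big((x,s),(y,t)\big).
\end{equation*}
For $t>s$ we have $h'(t)\le h(t-1)+E$. Since $h(s)=0$, telescoping gives
\begin{equation*}
 \sum_{t=s+1}^b\big(h'(t)-h(t)\big)\le(b-s)E-h(b)=\slack\big((x,s),(x,b)\big).
\end{equation*}
For $t<s$ we have $h'(t)\le h(t+1)+E$, and in the same way
\begin{equation*}
 \sum_{t=a}^{s-1}\big(h'(t)-h(t)\big)\le(s-a)E-h(a)=\slack\big((x,a),(x,s)\big).
\end{equation*}
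Also $h'(s)\le2E$, by passing through $(x,s+1)$. Adding these estimates and using~\eqref{eq:super}, we get $\sum_{t\in I}(h'(t)-h(t))\le\eta_x+2E$. Summing over $s$ gives
\begin{equation*}
 A(x,y)-A(x,x)\le\frac{\eta_x+2E}{T}.
\end{equation*}
The same holds with $x$ and $y$ exchanged. By~\eqref{eq:window} and~\eqref{eq:gA}, for every $i$,
\begin{equation}\label{eq:edges}
 \E\|g(x)-g(x^i)\|^2\le\frac{\eta}{T^2}+\frac{2E}{T}.
\end{equation}

\emph{Opposite vertices.} Since $m=T^2$, inequalities~\eqref{eq:enflo} and~\eqref{eq:edges} give
\begin{equation*}
 \E\|g(x)-g(\bar x)\|^2\le\eta+2TE .
\end{equation*}
For all $y$ and all $s,t\in I$ we have $\rho((y,s),(y,t))\le TE$. Thus $A(y,y)\le TE$, and~\eqref{eq:gA} yields $\E A(x,\bar x)\le\eta+3TE$. So there are $x$ and $s,t\in I$ with $\rho((x,s),(\bar x,t))\le\eta+3TE$. The triangle inequality now gives $\rho((x,t),(\bar x,t))\le\eta+4TE$.
\end{proof}

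\subsection{Horizontal moves in the plane}

Let $W=M^T$, and let $\ell_j=M^{T-j}$ for $0\le j\le T$. All our points will be integer points of the square
\begin{equation*}
 R=[0,W]\times[2W,3W],
\end{equation*}
which is at distance $W$ from $\Delta$. We write $e_1,e_2$ for the coordinate vectors.

\begin{definition}
A \emph{move of level $j$} is specified by a non-empty set $S\subset\ell_j\Z^2\cap\big([0,W)\times[2W,3W)\big)$ and a \emph{multiplicity} $\alpha$, which is a positive integer multiple of $L^{T-j}$. Its signed measure, which we also use to denote the move, and its cost are
\begin{equation*}
 z=\alpha\sum_{u\in S}(\delta_{u+\ell_je_1}-\delta_u),\qquad\cost(z)=\alpha\,\ell_j\,|S| .
\end{equation*}
\end{definition}

The idea of the next lemma is shown in Figure~\ref{fig:rows}. Just above each segment of a move we draw $m$ parallel rows, each cut into $M$ short cells. The rows are so close together that transport along the segment can be diverted through any one of them almost for free. We let $a_i$ push mass forwards in the even cells of row $i$ and backwards in the odd cells. When the diverted transport is added to $\pm a_i$, it doubles on half of the cells and cancels on the others, so its cost is unchanged. On the other hand, the rows are a full cell length apart, which prevents cancellation between different $a_i$.

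\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=.85]
\foreach \r in {0,...,7} \draw[->,gray] (\r+.1,0)--(\r+.9,0);
\foreach \k in {1,2,3}{
 \foreach \r in {0,2,4,6} \draw[->,thick] (\r+.1,\k)--(\r+.9,\k);
 \foreach \r in {1,3,5,7} \draw[<-,thick,dashed] (\r+.1,\k)--(\r+.9,\k);
 \node[right] at (8.3,\k) {$a_{\k}$};
}
\foreach \k in {0,...,3}{\foreach \r in {0,...,8} \fill (\r,\k) circle (1.5pt);}
\node[right] at (8.3,0) {$z_0$};
\node[below] at (0,-.1) {$u$};
\node[below] at (8,-.1) {$u+\ell_je_1$};
\end{tikzpicture}
\caption{The rows above one segment of a move, drawn schematically. In the construction, the number of cells in a row is $2T$ times the number of rows above the segment.}
\label{fig:rows}
\end{figure}

\begin{lemma}\label{lem:move}
Let $z$ be a move of level $j<T$ and multiplicity $\alpha$, and put $\kappa=\cost(z)/L$. There are moves $z_0,z_1^\pm,\dots,z_m^\pm$ of level $j+1$, and integer-valued measures $a_1,\dots,a_m$ on $R\cap\Z^2$ of total mass zero, with the following properties.
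\begin{enumerate}
\item[(a)] Each of the new moves has cost $\kappa$ and multiplicity at most $2\alpha/L$. As measures, $z_0=z/L$.
\item[(b)] Any two diagrams whose difference is $(z_0\pm a_i)-z_i^\pm$ are at distance at most $\kappa/T$.
\item[(c)] Any two diagrams whose difference is $\sum_{i=1}^m\sigma_ia_i$, with $\sigma\in\{-1,1\}^m$, are at distance at least $\frac34m\kappa$.
\item[(d)] For $x\in\{0,1\}^m$, the measure $\sum_ix_ia_i$ has absolute value at most $2\alpha/L$ at every point.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be the set specifying $z$. Put $\ell=\ell_{j+1}$ and $\beta=\alpha/L$. For $0\le i\le m$ let
\begin{equation*}
 S_i=\{u+\ell(r,i)\mid u\in S,\ 0\le r<M\},
\end{equation*}
and let $S_i^+$ and $S_i^-$ be the subsets where $r$ is even and odd, respectively. Since $S\subset M\ell\Z^2$ and $m<M$, different triples $(u,r,i)$ give different points, and all these points lie in $[0,W)\times[2W,3W)$. Write $[K]=\sum_{v\in K}(\delta_{v+\ell e_1}-\delta_v)$ for a finite set $K$, and define
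\begin{equation*}
 z_0=\beta[S_0],\qquad z_i^\pm=2\beta[S_i^\pm],\qquad a_i=\beta\big([S_i^+]-[S_i^-]\big).
\end{equation*}

(a) We have $|S_0|=M|S|$ and $|S_i^\pm|=M|S|/2$. Each new move therefore has cost $\beta\ell M|S|=\kappa$. The sum over $r$ in $[S_0]$ telescopes, which gives $z_0=z/L$.

(b) For either choice of sign,
\begin{align*}
 (z_0\pm a_i)-z_i^\pm&=\beta\big([S_0]-[S_i]\big)\\
 &=\beta\sum_{u\in S}\Big((\delta_{u+i\ell e_2}-\delta_u)+(\delta_{u+\ell_je_1}-\delta_{u+\ell_je_1+i\ell e_2})\Big).
\end{align*}
By Lemma~\ref{lem:transport}(a), the distance is at most $2\beta|S|m\ell=2m\kappa/M=\kappa/T$.

(c) At any point, at most one of the cells $[v,v+\ell e_1]$ with $v\in S_1\cup\dots\cup S_m$ starts, and at most one ends. At the point $u+\ell(r,i)$, where $u\in S$, $1\le r\le M-1$ and $1\le i\le m$, both cells are present. They lie in row $i$ and have opposite parities. So $\sum_i\sigma_ia_i$ has absolute value $2\beta$ at each of these $m(M-1)|S|$ points. The measure is supported in $R\cap\ell\Z^2$, so Lemma~\ref{lem:transport}(b) bounds the distance from below by
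\begin{equation*}
 \frac\ell2\cdot2\beta\cdot m(M-1)|S|=\Big(1-\frac1M\Big)m\kappa\ge\frac34m\kappa .
\end{equation*}

(d) As noted in (c), each point is an endpoint of at most two cells. Each contributes at most $\beta$ in absolute value.
\end{proof}

\subsection{The recursion}

\begin{theorem}\label{thm:main}
For every integer $T\ge2$ there is a set $\X_T$ of at most $2^{4T^3}$ persistence diagrams, all with the same number $n\le T^{16T}$ of off-diagonal points, such that
\begin{equation*}
 \cneg(\X_T,d_1)\ge T/16 .
\end{equation*}
Consequently, for every $N\ge2$ there is a set $\X$ of $N$ persistence diagrams with $\cneg(\X,d_1)\ge\frac1{40}(\log_2N)^{1/3}$.
\end{theorem}

\begin{proof}
\emph{The diagrams.} We build a rooted tree of depth $T$. A node of level $j$ is a pair $(X,z)$, where $X$ is a measure on $R\cap\Z^2$ and $z$ is a move of level $j$. We call $X$ and $X+z$ the \emph{ends} of the node.

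Let $B$ be the diagram with multiplicity $4L^T$ at every point of $R\cap\Z^2$. The root consists of $B$ and the move of level $0$ with $S=\{(0,2W)\}$ and $\alpha=L^T$. Given a node $(X,z)$ of level $j<T$, apply Lemma~\ref{lem:move} to $z$ and put
\begin{equation}\label{eq:Xxt}
 X(x,t)=X+tz_0+\sum_{i=1}^mx_ia_i,\qquad(x,t)\in G .
\end{equation}
The children of $(X,z)$ are the pairs $(X(x,t),z')$ with $t<L$ and $z'\in\{z_0,z_1^\pm,\dots,z_m^\pm\}$. Let $\X_T$ be the set of all ends of all nodes. It contains every $X(x,t)$, including those with $t=L$, because $X(x,L)=X(x,L-1)+z_0$.

We check that these measures are diagrams. They are integer-valued. By Lemma~\ref{lem:move}(a), a move at level $j$ of the tree has multiplicity $\alpha\le2^{-j}L^T$. At every point, $|z|\le\alpha$ and $|X(x,t)-X|\le\alpha+2\alpha/L\le2\alpha$. Each end therefore differs from $B$ by at most $\sum_{j\ge0}2^{1-j}L^T=4L^T$ at every point, and so it is non-negative. All ends have the same total mass as $B$, namely
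\begin{equation*}
 n=4L^T(M^T+1)^2\le16M^{3T}\le M^{4T}\le T^{16T}.
\end{equation*}
Since $m\ge4$, a node has at most $2^m\cdot3m(2m+1)\le2^{3m}$ children. Hence there are at most $2\cdot2^{3mT}$ nodes, and $|\X_T|\le4\cdot2^{3T^3}\le2^{4T^3}$.

\emph{The distortion.} Let $\rho$ be a metric of negative type on $\X_T$ with $d_1\le\rho\le Dd_1$. Define the largest stretch at level $j$ by
\begin{equation*}
 \lambda_j=\max\Big\{\frac{\rho(X,X+z)}{\cost(z)}\ \Big|\ (X,z)\text{ is a node of level }j\Big\}.
\end{equation*}
By Lemma~\ref{lem:transport}(a), $0\le\lambda_j\le D$.

Fix $j<T$ and a node $(X,z)$ attaining $\lambda_j$, and put $\kappa=\cost(z)/L$. Pulling $\rho$ back along~\eqref{eq:Xxt} gives a pseudometric of negative type on $G$. We estimate the three quantities in Proposition~\ref{prop:string}.

The ends of the string are $X(0,0)=X$ and $X(0,L)=X+z$, so
\begin{equation*}
 \rho\big(X(0,0),X(0,L)\big)=\lambda_jL\kappa .
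\end{equation*}
For opposite vertices we have $X(\bar x,t)-X(x,t)=\sum_i(1-2x_i)a_i$, so Lemma~\ref{lem:move}(c) gives
\begin{equation*}
 \rho\big(X(x,t),X(\bar x,t)\big)\ge\tfrac34m\kappa=\tfrac14L\kappa .
\end{equation*}
For a step, the difference $X(y,t+1)-X(x,t)$ is $z_0$ or $z_0\pm a_i$. Let $z'$ be $z_0$ or $z_i^\pm$ accordingly. Then $(X(x,t),z')$ is a node of level $j+1$ whose move has cost $\kappa$. By Lemma~\ref{lem:move}(b), its end $X(x,t)+z'$ is within $d_1$-distance $\kappa/T$ of $X(y,t+1)$. Thus
\begin{equation*}
 \rho\big(X(x,t),X(y,t+1)\big)\le\Big(\lambda_{j+1}+\frac DT\Big)\kappa .
\end{equation*}

Substituting these estimates into~\eqref{eq:string} and dividing by $L\kappa$, we obtain
\begin{equation*}
 \lambda_j+\frac14\le\Big(1+\frac4{3T}\Big)\Big(\lambda_{j+1}+\frac DT\Big)
 \le\lambda_{j+1}+\frac DT\Big(1+\frac43+\frac4{3T}\Big)
 \le\lambda_{j+1}+\frac{3D}{T}.
\end{equation*}
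Summing over $j=0,\dots,T-1$ gives $T/4\le\lambda_T-\lambda_0+3D\le4D$. Hence $D\ge T/16$.

\emph{Arbitrary $N$.} Put $\tau=(\frac14\log_2N)^{1/3}$. If $\tau<2$, the claimed bound is less than $1$ and there is nothing to prove. Otherwise let $T=\lfloor\tau\rfloor\ge2\tau/3$. Then $|\X_T|\le N$, and adding further diagrams cannot decrease $\cneg$. Finally $T/16\ge\tau/24\ge\frac1{40}(\log_2N)^{1/3}$.
\end{proof}

\subsection{Open sets and the earthmover distance}

For two planar multisets of the same size, the \emph{earthmover distance} is the least total length of a bijection between them. Up to normalisation, it is the transport distance between the corresponding uniform probability measures.

\begin{corollary}\label{cor:main}
There is an absolute constant $c>0$ such that the following hold for every $N\ge2$, whichever norm $\|\cdot\|_q$ with $1\le q\le\infty$ is used to measure lengths in the plane.
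\begin{enumerate}
\item[(a)] Every non-empty open subset of $\D$, under the $1$-Wasserstein metric, contains a set of $N$ diagrams with $\cneg\ge c(\log N)^{1/3}$.
\item[(b)] There are $N$ finite subsets of $\R^2$ of equal size whose earthmover metric has $\cneg\ge c(\log N)^{1/3}$. In particular, every embedding of this metric into $L^1$ has distortion at least $c(\log N)^{1/3}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\|\cdot\|_q\le\|\cdot\|_1\le2\|\cdot\|_q$, it is enough to treat $q=1$.

(a) Choose $Y$ in the open set. For $X\in\X_T$, let $X_\varepsilon$ be its image under the dilation $v\mapsto\varepsilon v$. For small $\varepsilon>0$ all the diagrams $Y+X_\varepsilon$ lie in the open set. Every estimate of $d_1$ in the proof of Theorem~\ref{thm:main} came from Lemma~\ref{lem:transport}. These estimates are unaffected by adding $Y$, and the dilation multiplies them all by $\varepsilon$. So the same proof applies.

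(b) The diagrams in $\X_T$ have equal size, so a bijection between two of them matches equally many points of each to $\Delta$. Each such point costs at least $W$, while the diameter of $R$ is $2W$. Matching these points to each other instead does not increase the cost. Hence $d_1$ agrees with the earthmover distance on $\X_T$. A sufficiently small perturbation separates repeated points and changes each of the finitely many distances by a factor of at most $2$. We then add further sets of the same size until there are $N$.
\end{proof}

\begin{remark}
The earthmover distance on a grid of side $W$ embeds into $L^1$ with distortion $O(\log W)$; see~\cite[Theorem~1.4]{NS} and the references there. In our example $\log W$ is of order $T\log T$, so the estimate of $\cneg(\X_T,d_1)$ is sharp up to a factor $O(\log T)$. It also follows that, up to a factor $O(\log\log W)$, the full distortion $\Theta(\log W)$ found in~\cite{GO} is already present in a set of $\exp(O((\log W)^3))$ measures.
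\end{remark}

\section{Future directions}

The largest value of $\cneg$ on $N$ diagrams under $d_1$ is now known to lie between constant multiples of $(\log N)^{1/3}$ and $\log N$. In our construction, distortion of order $T$ uses $T$ levels, each carrying about $T^2$ bits. A larger exponent would need a saving in one of these two numbers. The constants also deserve attention, since our bound is asymptotic and says nothing at practical sample sizes.

The proof uses the triangle inequality for $\rho$ as well as its negative type. It does not cover conditionally negative definite kernels which are not metrics. It also uses $p=1$, when mass is doubled on half of the cells at no extra cost. We do not know whether a power of $\log N$ is forced for such kernels, or for the $p$-Wasserstein metric with a fixed $1<p\le2$.

Finally, the planar lamplighter group has recently been shown to contain $N$-element subsets with $L^1$ distortion $\Omega(\log\log N)$, by an argument related to~\cite{GO}. That rate is suspected to be sharp~\cite[Question~1.3]{Lamp}. Corollary~\ref{cor:main} shows that the corresponding statement for planar transport is false. Our strings send mass along the same segment many times, which has no evident counterpart for lamps, so they leave the lamplighter question open.

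\end{document}
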